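# Assortment Optimization under the Generalized Markov Chain Model: Fixed-Parameter Schemes and a Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Markov chain model of Goutam, Goyal and Soret describes choice overload through a parameter $\alpha\ge0$. For transition matrices of constant rank $K$, they state a fully polynomial time approximation scheme (FPTAS) for assortment optimization. Its running time grows as $n^{2K+2}$ in the number of products, and it requires $\alpha\le\log n$ and a factorization with small entries. We give a scheme that takes $n^2(K(1+\alpha)/\epsilon)^{O(K)}$ operations and assumes only a bound on the ordinary rank. A variant is an FPTAS for constant rank with unrestricted $\alpha$ and a capacity constraint. For matrices of arbitrary rank, we determine the approximability up to a constant factor: a randomized algorithm earns an $\Omega(\log\alpha/\alpha)$ fraction of the optimal revenue, and improving this order is NP-hard.

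*Key words*: assortment optimization, choice overload, Markov chain, approximation scheme, hardness of approximation

## 1 Introduction

A seller holds products $N=\{1,\dots,n\}$ with prices $p_i\ge0$. When she offers $S\subseteq N$, a customer buys $i$ with probability $\pi(i,S)$. Her problem is to compute
$$\mathrm{OPT}=\max_{S\subseteq N}R(S),\qquad R(S)=\sum_{i\in S}\pi(i,S)\,p_i .$$

In the Markov chain model of Blanchet, Gallego and Goyal [4], the customer walks among the products until she meets an offered one or leaves. The problem is then solvable in polynomial time [4, 8]. Under a capacity constraint it is APX-hard and has a constant-factor approximation [5], and it has an FPTAS when the transition matrix has constant rank [6].

In that model a larger assortment never lowers the probability of a sale, although experiments show that it can [12]. Goutam, Goyal and Soret [10] therefore let the customer pass over an offered product, the more often the more similar products are on offer. A parameter $\alpha$ sets the strength of this effect. They show that assortment optimization is NP-hard already for rank one, where they give an FPTAS. Their most general result [10, Theorem 6.4] is an FPTAS for rank $K$ with running time
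$$O\big(n^{2K+2}\epsilon^{-3K}K^2\log^K(nv_{\max}/v_{\min})\big).$$
It takes as input a factorization $\rho_{ij}=\sum_{k\le K}u_{ik}v_{jk}$ of the transition matrix with $v_{jk}>0$, and it assumes $u_{jk}v_{jk}\le1/n$ and $\alpha\le\log n$. We know of no later improvement, and of no published guarantee for unrestricted rank when $\alpha>0$.

### 1.1 Our Contributions

**Low rank.** We compute a $(1-\epsilon)$-optimal assortment in $n^2(K(1+\alpha)/\epsilon)^{O(K)}$ operations, where $K$ is the rank over the reals (Theorem 4.2). For $\alpha\le\log n$ this is at most $n^3(K/\epsilon)^{O(K)}$, so the rank leaves the exponent of $n$. The bound does not depend on the magnitudes of the prices or probabilities. A variant is an FPTAS for constant $K$ whose running time does not involve $\alpha$, even under a capacity constraint (Theorem 4.3). Unless FPT = W[1], no algorithm has both advantages (Theorem 4.4). The gains are in scope and in the dependence on $n$. Our power of $1/\epsilon$, which is $6K+3$ in Theorem 4.2, is larger than the one stated in [10].

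**Arbitrary rank.** The best ratio achievable in randomized polynomial time is $\Theta(\log\alpha/\alpha)$, unless NP $\subseteq$ BPP (Theorems 5.1 and 5.3). In particular, every fixed $\alpha$ admits a constant-factor approximation.

**Approach.** The analysis in [10] perturbs a matrix inverse and relies on a spectral gap. We instead rewrite the problem exactly as a packing problem, in which errors can be absorbed into the prices. We use no step of the proof of [10, Theorem 6.4]. That proof applies a positive estimate of the stopping probability to every product, including unoffered ones where this probability is zero, and we could not verify it.

**Outline.** Section 2 recalls the model and Section 3 gives the packing formulation. Sections 4 and 5 treat low rank and arbitrary rank. Section 6 concludes, and Section 7 contains the longer proofs.

## 2 Generalized Markov Chain Model

A customer starts at $i\in N$ with probability $\lambda_i$. At state $i$ she buys product $i$ with probability $\mu(i,S)$. Otherwise she moves to $j\in N\cup\{0\}$ with probability $\rho_{ij}$, and at state $0$ she leaves. Writing $\rho(i,S)=\sum_{j\in S}\rho_{ij}$, the model of [10] sets
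$$\mu(i,S)=e^{-\alpha(\rho_{i0}+\rho(i,S))}\quad(i\in S),\qquad \mu(i,S)=0\quad(i\notin S).$$
For $i\in S$ we also write $\mu(i,S)=m_ie^{-\ell_i(S)}$, where
$$m_i=\mu(i,\{i\}),\qquad \ell_i(S)=\alpha\rho(i,S\setminus\{i\}).$$

**Notation.** Let $Q=(\rho_{ij})_{i,j\in N}$. As in the computation of choice probabilities in [10, Section 3.1], the walk is transient: $Q$ has spectral radius less than one. Put
$$M=(I-Q)^{-1},\qquad G=QM=M-I,\qquad \nu^T=\lambda^TM .$$
These are nonnegative, and $\operatorname{rank}G=\operatorname{rank}Q$. The number $\nu_i$ is the expected number of visits to $i$ when nothing is offered. States with $\nu_i=0$ are unreachable, and we delete them.

Let $\bar\alpha=\max(1,\alpha)$. Vector inequalities, positive parts and the product $\circ$ are coordinatewise. A vector $h\ge0$ is *excessive* if $h\ge Qh$. Arithmetic operations, comparisons, rounding, $\exp$ and $\ln$ have unit cost. Throughout, $0<\epsilon\le1/2$.

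## 3 Computation of the Expected Revenue

For $\mu\in[0,1]^N$ let
$$\mathcal T_\mu f=Qf+\mu\circ(p-Qf).$$
This map is monotone, and by transience its iterates converge to its unique fixed point $g^\mu$. Hence
$$f\le\mathcal T_\mu f\ \Rightarrow\ f\le g^\mu,\qquad f\ge\mathcal T_\mu f\ \Rightarrow\ f\ge g^\mu. \tag{1}$$
Write $g^S$ for the fixed point when $\mu=\mu(\cdot,S)$. Then $g^S_i$ is the expected revenue from state $i$, and $R(S)=\lambda^Tg^S$.

### 3.1 A Packing Formulation

Call $(S,y)$ a *packing* if $y\ge0$ vanishes outside $S$ and
$$y_i\le\mu(i,S)\big(p_i-(Gy)_i\big)\qquad\text{for all }i\in S. \tag{2}$$
Its *value* is $\nu^Ty$. The term $p_i-(Gy)_i$ plays the role of the externality-adjusted price of [5].

**Lemma 3.1.** *Let $h$ be excessive. Let $y\ge0$ vanish outside $S$ and satisfy $y_i\le\mu(i,S)(p_i+h_i-(Gy)_i)$ on $S$. Then $g^S\ge My-h$, so $R(S)\ge\nu^Ty-\lambda^Th$. In particular, $R(S)\ge\nu^Ty$ for every packing.*

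*Proof.* Let $\mu=\mu(\cdot,S)$ and $f=My-h=y+Gy-h$. Then $Qf=Gy-Qh\ge Gy-h$. Therefore
$$f\le\mu\circ p+(1-\mu)\circ(Gy-h)\le\mathcal T_\mu f,$$
and (1) applies. ∎

**Lemma 3.2.** *For every $S$ there is a packing $(S',y)$ with $S'\subseteq S$ and $\nu^Ty=R(S')\ge R(S)$.*

*Proof.* Remove from $S$ every $i$ with $p_i<(Qg^S)_i$, and call the result $S'$. The stopping probabilities of the remaining products do not decrease. Hence $g^S\le\mathcal T_{\mu(\cdot,S')}g^S$, and $R(S')\ge R(S)$ by (1). Repeat until nothing is removed.

For the final set $S'$, let $y=(I-Q)g^{S'}=\mu(\cdot,S')\circ(p-Qg^{S'})\ge0$. Then $Gy=Qg^{S'}$, so (2) holds with equality, and $\nu^Ty=R(S')$. ∎

Thus OPT is the largest value of a packing. This remains true under a capacity constraint on $S$.

### 3.2 An Upper Bound

The next lemma is the optimal stopping computation of [4, 8], with a cap on each stopping probability.

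**Lemma 3.3.** *For $b\in[0,1]^N$, a solution of $h=Qh+b\circ(p-Qh)^+$ can be found by computing at most $n+1$ vectors $g^\mu$. It is excessive, and $h\ge g^\mu$ whenever $0\le\mu\le b$.*

*Proof.* Start with $T=N$. Compute $g=g^{b\circ\mathbf 1_T}$, remove from $T$ all $i$ with $p_i<(Qg)_i$, and repeat until $T$ is stable. By (1), $g$ never decreases, so removed products keep satisfying $p_i<(Qg)_i$. The last $g$ therefore solves the equation, and it is excessive. The final claim follows from $h\ge\mathcal T_\mu h$. ∎

Let $\bar g$ be this solution for $b=m$, and let $U=\lambda^T\bar g$. Then $g^S\le\bar g$ for all $S$. By Lemma 3.1, every packing satisfies
$$Gy\le\bar g,\qquad \nu^Ty\le U. \tag{3}$$

**Lemma 3.4.** *Some single product earns at least $U/n$. Offering each product of $T=\{i:p_i>(Q\bar g)_i\}$ independently with probability $1/\bar\alpha$ earns at least $U/(e\bar\alpha)$ in expectation.*

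*Proof.* Let $y=m\circ(p-Q\bar g)^+$, so that $Gy=Q\bar g$ and $\nu^Ty=U$. For $S\subseteq T$, the vector with entries $e^{-\ell_i(S)}y_i$ on $S$ and zero elsewhere is at most $y$, so it satisfies (2). Thus
$$R(S)\ge\sum_{i\in S}\nu_iy_ie^{-\ell_i(S)}.$$
Singletons give the first claim. For the random set we have $\mathbb E[\ell_i(S)\mid i\in S]\le1$, and Jensen's inequality gives the second. ∎

## 4 Generalized Markov Chain Model with Low Rank

Let $\operatorname{rank}Q\le K$, where $1\le K\le n$. We may assume $U>0$. Let $P=\{i:p_i>0\}$, and note that $\bar g_i\ge m_ip_i>0$ on $P$.

### 4.1 Describing a Packing by $2K+1$ Numbers

A *spanner* of a finite family of vectors is a linearly independent subfamily that expresses every member with coefficients in $[-2,2]$. A basis of maximum volume is one, by Cramer's rule. Awerbuch and Kleinberg [2] show that a spanner of $n$ vectors in $\mathbb R^K$ can be computed in $nK^{O(1)}$ operations.

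Let $Q_i$ and $G_i$ denote rows. Compute a spanner, indexed by $C\subseteq P$, of the scaled rows of $G$:
$$G_i/\bar g_i=\sum_{k\in C}\beta'_{ik}\,G_k/\bar g_k,\qquad|\beta'_{ik}|\le2\qquad(i\in P).$$

A *frame* consists of a set $N'\subseteq P$ of allowed products, a set $H\subseteq N'$ of forced products, and a spanner $B\subseteq N'$ of the corresponding rows of $Q$:
$$Q_i=\sum_{k\in B}\beta_{ik}Q_k,\qquad|\beta_{ik}|\le2\qquad(i\in N').$$
The algorithm has two modes. Each specifies a family of frames and two numbers $L$ and $\Gamma$.

**Mode I (no constraint).** Use one frame, with $N'=P$, $H=\emptyset$ and any spanner $B$. Set $L=\bar\alpha$ and $\Gamma=e\bar\alpha$.

**Mode II (unrestricted $\alpha$).** Here we allow a constraint $\sum_{i\in S}\omega_i\le\bar\omega$ with $\omega\ge0$, and OPT denotes the constrained optimum. Before any other computation, set $p_i=0$ for all products with $\omega_i>\bar\omega$. Use one frame for each $B\subseteq P$ whose rows in $Q$ are independent. It has $H=B$, and $N'$ consists of all $i\in P$ whose rows have a representation as above. Set
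$$D=\max_iM_{ii},\qquad L=\ln(4n^2D/\epsilon),\qquad\Gamma=n.$$
By Cramer's rule, $\ln D$ is polynomial in the encoding length of $Q$.

In both modes $U\le\Gamma\cdot\mathrm{OPT}$, by Lemma 3.4.

Fix a frame. For $H\subseteq S\subseteq N'$ and $y\ge0$ vanishing outside $S$, define the *signature*
$$\sigma(S,y)=\left(\Big(\frac{\alpha\rho(k,S\setminus H)}{L}\Big)_{k\in B},\ \Big(\frac{(Gy)_k}{\bar g_k}\Big)_{k\in C},\ \frac{\nu^Ty}{U}\right).$$
It has $d\le2K+1$ coordinates and is a sum of nonnegative contributions, one from each product of $S$. For a vector $s=((s_k)_{k\in B},(s'_k)_{k\in C},s'')$ and $i\in N'$, put
$$\mu_i(s)=\exp\Big(-\alpha\rho_{i0}-\alpha\rho(i,H)-L\sum_{k\in B}\beta_{ik}s_k\Big),\qquad c_i(s)=\bar g_i\sum_{k\in C}\beta'_{ik}s'_k.$$
If $\|\sigma(S,y)-s\|_\infty\le t$, the two spanner identities give, for all $i\in S$,
$$|\ln\mu(i,S)-\ln\mu_i(s)|\le2KLt,\qquad|(Gy)_i-c_i(s)|\le2Kt\,\bar g_i. \tag{4}$$

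### 4.2 The Approximation Scheme

Set
$$\Delta=\frac{\epsilon U}{4n\Gamma},\qquad\eta=\frac{\epsilon}{10K(L+\Gamma)}.$$
Given a guess $s$ of the signature, a product $i\in N'$ has the following *options*. It may be omitted, provided $i\notin H$. It may be offered with any $y_i$ such that $\nu_iy_i$ is a multiple of $\Delta$ in $(0,U]$ and
$$y_i\le e^{2KL\eta}\mu_i(s)\big(p_i-c_i(s)+2K\eta\,\bar g_i\big). \tag{5}$$
The *vector* of an option is its contribution to the signature. Its *weight* is $\omega_i$ if it offers $i$ in Mode II, and zero otherwise. A *selection* takes one option per product, and its vector and weight are the corresponding sums.

We search the selections by geometric trimming, a standard device in approximation schemes (see, e.g., [14]). Trimming along a balanced tree keeps the precision needed polylogarithmic in $n$.

**Lemma 4.1.** *Suppose every product has an option, and there are $E$ options in total. There is $Z=O(\ln^2(3n)/\eta)^d$ such that, in $O(d(E+nZ^2))$ operations, one can compute a list of at most $Z$ selections with the following property. For every selection with vector $a\in[0,1]^d$, the list contains a selection of no greater weight whose vector is within $\eta$ of $a$ in each coordinate.*

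The proof is in Section 7.1.

> **Algorithm 1: Approximation scheme for rank $K$**
>
> 1. Compute $G$, $\nu$, $\bar g$, $U$ and $C$.
> 2. For each frame and each $s\in(\eta\mathbb Z\cap[0,1])^d$:
>    - form the options, and skip $s$ if some product has none;
>    - compute the list of Lemma 4.1;
>    - evaluate $R(S)$ for each feasible assortment $S$ on the list.
> 3. Return the best assortment evaluated.

**Theorem 4.2.** *For every $\alpha\ge0$, Algorithm 1 in Mode I returns an assortment with revenue at least $(1-\epsilon)\mathrm{OPT}$ in*
$$n^2\big(K(1+\alpha)/\epsilon\big)^{O(K)}$$
*operations. If $\alpha\le\log n$, this is at most $n^3(K/\epsilon)^{O(K)}$.*

**Theorem 4.3.** *For every $\alpha\ge0$ and every capacity constraint, Algorithm 1 in Mode II returns a feasible assortment with revenue at least $(1-\epsilon)\mathrm{OPT}$ in $(n\ln(3D)/\epsilon)^{O(K)}$ operations.*

Both theorems are proved in Section 7.2. The first bound contains $\alpha^{O(K)}$ and the second contains $n^{O(K)}$. The next result, proved in Section 7.3, shows that one cannot avoid both.

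**Theorem 4.4.** *Unless FPT = W[1], no algorithm finds a $(1-\epsilon)$-optimal assortment in time $f(K,\epsilon)$ times a polynomial in $\alpha$ and the input length, for any computable $f$.*

## 5 Generalized Markov Chain Model with Arbitrary Rank

In this section the assortment is unconstrained.

### 5.1 Hardness of Approximation

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every sufficiently large fixed $\alpha$, it is NP-hard to find an assortment with revenue at least $C_0\frac{\ln\alpha}{\alpha}\mathrm{OPT}$. This holds even if all prices are $0$ or $1$.*

The proof is in Section 7.4. It adapts the independent set construction of Austrin, Khot and Safra [1], which Bhangale and Khot [3] made unconditional. The theorem also rules out a polynomial dependence on $K$ in Theorem 4.2, unless P = NP.

### 5.2 A Matching Algorithm

Lemma 3.4 gives the ratio $1/(e\bar\alpha)$. To gain a factor $\ln\alpha$, we reduce to a problem with a linear objective. Assume that $\alpha$ exceeds a large absolute constant $\alpha_0$, and set
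$$\Lambda=\ln\alpha,\qquad\gamma_i=m_iG_{ii},\qquad\kappa_i=\frac{m_i}{1+\gamma_i},\qquad\theta_i=1+\ln(1+\gamma_i).$$
Let $h$ be given by Lemma 3.3 for $b=\kappa/\Lambda$. Define
$$u=\kappa\circ(p-Qh)^+,\qquad w_i=\nu_iu_i,\qquad V=\{i:u_i>0\}.$$
Write $w(S)=\sum_{i\in S}w_i$ and $W=w(V)$. For distinct $i,j\in V$ let
$$A_{ij}=\frac{\alpha\rho_{ij}}{\theta_i}+\frac{G_{ij}u_j}{p_i},$$
and let $A_{ii}=0$. The first term measures the overload that $j$ causes at $i$. The second measures the revenue from $j$ that a sale of $i$ forgoes. Call $S\subseteq V$ *$r$-sparse* if $\sum_{j\in S}A_{ij}\le r$ for all $i\in S$.

**Lemma 5.2.** *The row sums of $A$ are at most $2\alpha$. Moreover:*

*(a) every $1$-sparse set $S$ has $R(S)\ge w(S)/5$;*

*(b) some $2\Lambda$-sparse set $S$ has $\mathrm{OPT}\le w(S)+2W/\Lambda$.*

The proof, in Section 7.5, splits each price into a threshold and an excess, as in the prophet inequality [16].

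We relax the search for a heavy $2\Lambda$-sparse set to a semidefinite program:
$$\max\sum_{i\in V}w_ix_i\quad\text{s.t.}\quad X\succeq xx^T,\quad X_{ii}=x_i,\quad X_{ij}\ge0,\quad\sum_jA_{ij}X_{ij}\le2\Lambda x_i. \tag{6}$$
Its feasible region is bounded, with $0\le x_i\le1$. The moments of independent sampling at rate $1/(4\alpha)$ give a strictly feasible point. Hence a feasible solution within $W/\Lambda$ of the optimum can be found in polynomial time.

We round by Gaussian thresholds, following Karger, Motwani and Sudan [13] and Halperin [11]. To *prune* a set $T$ means to delete simultaneously all $i\in T$ with $\sum_{j\in T}A_{ij}>1$. The result is $1$-sparse.

> **Algorithm 2: Approximation for arbitrary rank**
>
> 1. Compute $w$ and $A$, and solve (6) to additive error $W/\Lambda$.
> 2. Sample each $i\in V$ independently with probability $1/(4\alpha)$, and prune.
> 3. For each $t\in\{x_i:i\in V\}$ with $t\ge1/\Lambda$, let $V_t=\{i:x_i\ge t\}$, and:
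>    - draw a centered Gaussian vector $(\xi_i)_{i\in V_t}$ with unit variances and covariances $\Sigma_{ij}=(X_{ij}-x_ix_j)/(2\sqrt{x_ix_j})$ for $i\ne j$;
>    - choose $\tau$ with $\Pr(\xi_i\ge\tau)=\alpha^{t/4}/(8\alpha)$, and prune $\{i\in V_t:\xi_i\ge\tau\}$.
> 4. Return the pruned set $S$ with the largest $w(S)$.

**Theorem 5.3.** *For $\alpha\ge\alpha_0$ and every transition matrix, Algorithm 2 runs in polynomial time and has expected revenue at least $\frac{\ln\alpha}{480\,\alpha}\mathrm{OPT}$.*

The proof is in Section 7.6. Together with Lemma 3.4, this gives the ratio $\Omega(\log\alpha/\alpha)$ for all $\alpha\ge2$.

## 6 Conclusion

For moderate overload, assortment optimization in the Generalized Markov chain model has an approximation scheme that is fixed-parameter tractable in the rank and the accuracy. For constant rank it has an FPTAS at every level of overload. Without a rank bound its approximability is $\Theta(\log\alpha/\alpha)$. The leading constant in this threshold and the best power of $1/\epsilon$ for rank $K$ remain open.

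## 7 Proofs of the Remaining Lemmas and Theorems

### 7.1 Proof of Lemma 4.1

Add $1/|N'|$ to every coordinate of every option. This shifts the vector of each full selection by $\mathbf 1$. Place the products at the leaves of a balanced binary tree with at most $J=1+\lceil\log_2n\rceil$ levels. Let $\theta=\eta/(4J)$, and define the *cell* of a positive vector $a$ to be $(\lfloor\ln a_k/\theta\rfloor)_{k\le d}$.

The candidates at a leaf are its options. The candidates at an inner node are all unions of one partial selection kept at each child. At every node, discard the candidates with a coordinate above $3$, and keep one candidate of least weight in each cell. The remaining coordinates lie in $[1/n,3]$, so at most $Z=(2+\ln(3n)/\theta)^d$ cells occur. Storing selections by pointers gives the stated time.

Fix a selection whose original vector is in $[0,1]^d$. Its shifted partial sums have coordinates at most $2$. Give leaves height $1$. We claim that a node of height $j$ keeps a partial selection of no greater weight that matches the corresponding partial sum within a factor $e^{j\theta}$ in each coordinate.

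By induction, some candidate at the node does so within $e^{(j-1)\theta}$. It is not discarded, because $2e^{\eta/4}<3$. The representative of its cell is no heavier and differs from it by a factor of at most $e^\theta$. This proves the claim. At the root, the additive error is at most $2(e^{\eta/4}-1)\le\eta$. ∎

### 7.2 Proof of Theorems 4.2 and 4.3

**A rounded optimal packing.** By Lemma 3.2 there is a packing $(S^*,y^*)$ of value OPT with $S^*$ feasible. Round each $\nu_iy_i^*$ down to a multiple of $\Delta$. Call the resulting vector $y^\circ$ and its support $S^\circ$.

Decreasing $y$ and shrinking $S$ preserves (2). So $(S^\circ,y^\circ)$ is a packing, $S^\circ\subseteq P$ is feasible, and
$$\nu^Ty^\circ\ge\mathrm{OPT}-n\Delta\ge(1-\epsilon/4)\mathrm{OPT}.$$

**A suitable frame.** We claim that some frame has $H\subseteq S^\circ\subseteq N'$ and $\sigma^\circ:=\sigma(S^\circ,y^\circ)\in[0,1]^d$. By (3), only the coordinates indexed by $B$ need checking. In Mode I they are at most $\alpha/L\le1$.

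In Mode II, take the frame in which $B\subseteq S^\circ$ is a spanner of the rows $Q_i$, $i\in S^\circ$. Then $H=B\subseteq S^\circ\subseteq N'$. Fix $k\in B$. The singleton $\{k\}$ with $y_k=m_kp_k/(1+m_kG_{kk})$ is a packing, so (3) gives $\nu_km_kp_k\le DU$. Hence
$$\Delta\le\nu_ky^\circ_k\le\nu_km_kp_k\,e^{-\ell_k(S^\circ)}\le DUe^{-\ell_k(S^\circ)},$$
and so $\ell_k(S^\circ)\le\ln(DU/\Delta)=L$. Since $k\in H$, we obtain $\alpha\rho(k,S^\circ\setminus H)\le\ell_k(S^\circ)\le L$. This proves the claim.

**The guarantee.** In this frame, take a guess $s$ with $\|s-\sigma^\circ\|_\infty\le\eta$. By (2) and (4), $y_i^\circ$ satisfies (5) for each $i\in S^\circ$. Thus $(S^\circ,y^\circ)$ is a selection. By Lemma 4.1, the list contains a selection $(S,y)$ with $S$ feasible and $\|\sigma(S,y)-\sigma^\circ\|_\infty\le\eta$. In particular,
$$\nu^Ty\ge(1-\epsilon/4)\mathrm{OPT}-\eta U.$$

For $i\in S$ the last factor in (5) is positive, because $y_i>0$. Applying (4) with $t=2\eta$ to (5) gives
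$$y_i\le e^{6KL\eta}\mu(i,S)\big(p_i+6K\eta\,\bar g_i-(Gy)_i\big).$$
So $e^{-6KL\eta}y$ satisfies the hypothesis of Lemma 3.1 with the excessive vector $h=6K\eta\,\bar g$. Therefore
$$R(S)\ge e^{-6KL\eta}\nu^Ty-6K\eta U\ge\big(1-\tfrac\epsilon4-6KL\eta-7K\Gamma\eta\big)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$

**Running time.** Gaussian elimination gives a real factorization of $Q$ of rank at most $K$ in $O(n^2K)$ operations. With it, each $g^\mu$ reduces to a linear system of order at most $K$ and costs $O(nK^2)$. Step 1 and the spanner of Mode I therefore cost $n^2K^{O(1)}$.

Each frame has at most $(1+1/\eta)^d$ guesses, and each guess has $E=O(n^2\Gamma/\epsilon)$ options. For integers $r\ge0$ and $x\ge1$ we have $(\ln x)^r\le r!\,x$. This gives $Z^2\le n(d/\eta)^{O(d)}$. One frame thus costs
$$n^2\big(K(L+\Gamma)/\epsilon\big)^{O(K)}.$$
Mode I has one frame, and Mode II has at most $(n+1)^K$. Substituting $L$ and $\Gamma$ gives both bounds. The bound for $\alpha\le\log n$ follows from $(\ln n)^r\le r!\,n$. ∎

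### 7.3 Proof of Theorem 4.4

We reduce from Multicolored Clique, which is W[1]-hard [9]. The input is a graph properly colored with $k$ colors, and the question is whether it has a $k$-clique. Number the vertices $1,2,\dots$. Let $r=\binom k2$, and let $q\ge1$ be the number of edges. For an edge $e$, let $\chi(e)$ be its pair of colors and $e_a$ its endpoint of color $a$. Define
$$F_{ef}=\mathbf 1[\chi(e)=\chi(f)]+\sum_{a\in\chi(e)\cap\chi(f)}(e_a-f_a)^2.$$
This symmetric matrix has nonnegative integer entries, unit diagonal and rank at most $r+3k$. A set of $r$ edges has $F_{ef}=0$ for all its distinct pairs exactly when it is the edge set of a $k$-clique.

Create one product per edge, with price $1$ and arrival probability $1/q$. Put $z=8r\max_e\sum_fF_{ef}$ and $\rho_{ef}=F_{ef}/z$. Send the remaining probability to a dummy product of price $0$, which moves to state $0$. The rank of $Q$ is at most $r+3k+1$. Let $\alpha=z\lceil\ln(2q)\rceil$, which is polynomially bounded, and let $t=\exp(\alpha/z)\ge2q$.

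The edge set of a $k$-clique earns at least $r/(qt)$, counting only purchases at the first visited state.

For any $S$, call an edge $e\in S$ *isolated* if $F_{ef}=0$ for all other edges $f\in S$. Isolated edges have $\mu(e,S)\le1/t$, and all other edges have $\mu(e,S)\le1/t^2$. The columns of $F/z$ sum to at most $1/(8r)$, so $\nu_e\le1/(q(1-\frac1{8r}))$. Also $\pi(e,S)\le\nu_e\mu(e,S)$. If $S$ has at most $r-1$ isolated edges, it follows that
$$R(S)\le\frac{r-\frac12}{qt\,(1-\frac1{8r})}<\Big(1-\frac1{4r}\Big)\frac r{qt}.$$
Take $\epsilon=1/(4r)$. If a $k$-clique exists, the isolated edges of any $(1-\epsilon)$-optimal assortment form one. ∎

### 7.4 Proof of Theorem 5.1

We use two published results.

**Unique games.** An instance is a bipartite graph with sides $\mathcal A,\mathcal B$ and a permutation $\psi_{vu}$ of a label set $[J]$ on each edge $(v,u)\in\mathcal A\times\mathcal B$. A labeling $l$ satisfies the edge if $\psi_{vu}(l(v))=l(u)$. Bhangale and Khot [3] prove that for every $\delta>0$ there is $J$ such that the following cases are NP-hard to distinguish, on instances that are regular on the side $\mathcal A$.

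- YES: some labeling satisfies all edges incident to a set $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge(\frac12-\delta)|\mathcal A|$.
- NO: every labeling satisfies at most a $\delta$ fraction of the edges.

**Noise stability.** Let $k\ge3$. Let $(x,x')$ be uniform among the pairs in $[k]^J\times[k]^J$ that differ in every coordinate. Let $\Psi(\beta)=\Pr(\xi\ge\tau,\ \xi'\ge\tau)$, where $\xi,\xi'$ are standard normals with correlation $-1/(k-1)$ and $\Pr(\xi\ge\tau)=\beta$.

We apply the theorem of Dinur, Mossel and Regev [7, Theorem 3.1], which builds on [15], to the random walk on the complete graph on $[k]$. It says that for every $\epsilon_0>0$ there are $\zeta>0$ and $d_0$, independent of $J$, such that
$$\mathbb E f(x)f(x')\ge\Psi(\mathbb Ef)-\epsilon_0 \tag{7}$$
for all $f:[k]^J\to[0,1]$ whose low-degree influences $I_a^{\le d_0}(f)$ are all below $\zeta$. These influences are convex in $f$. For such $f$ each is at most $1$, and their sum is at most $d_0$.

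**A Gaussian estimate.** Fix $k=2+\lceil2\ln(4\alpha)\rceil$ and $r=1/(k-1)$. The density of $(\xi,\xi')$ at $(a,b)$, divided by that of two independent standard normals, is
$$\frac1{\sqrt{1-r^2}}\exp\Big(-\frac{r^2(a^2+b^2)+2rab}{2(1-r^2)}\Big).$$
When $a^2,b^2\le k-2$, this is at least $\exp(-r(k-2)/(1-r))=1/e$. Moreover, $\Pr(\xi^2>k-2)\le1/(2\alpha)$. So $\Psi(\beta)\ge(\beta/2)^2/e$ for $\beta\ge1/\alpha$, and hence
$$\Psi(\beta)\ge(\beta^2-\alpha^{-2})/11\qquad\text{for all }\beta\in[0,1]. \tag{8}$$

**The instance.** Set $\epsilon_0=1/(22\alpha^2)$, take $\zeta$ and $d_0$ as above, and choose $\delta<\min\{1/6,\ \epsilon_0\zeta^2/(4d_0)\}$. Let $\mathcal V=\mathcal A\times[k]^J$.

Draw $u\in\mathcal B$ with probability proportional to its degree, then two independent random neighbors $v,v'$ of $u$, and a pair $(x,x')$ as above. The pair
$$\big((v,x\circ\psi_{vu}),\ (v',x'\circ\psi_{v'u})\big),$$
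where $\circ$ now denotes composition, has a symmetric distribution with uniform marginals on $\mathcal V$. Let $\mathsf P$ be its transition matrix, which is doubly stochastic.

The products are the elements of $\mathcal V$, each with price $1$ and arrival probability $1/|\mathcal V|$, and a dummy $*$ with price $0$. For $i,j\in\mathcal V$ set
$$\rho_{ij}=\mathsf P_{ij}/2,\qquad\rho_{i*}=1/2,\qquad\rho_{*0}=1.$$
Then $\nu_i=2/|\mathcal V|$ on $\mathcal V$. For fixed $\alpha$ the construction takes polynomial time.

**The YES case.** Offer $S=\{(v,x):v\in\mathcal A',\ x_{l(v)}=1\}$. If both members of a sampled pair were in $S$, we would have $x_{l(u)}=x'_{l(u)}=1$, which is impossible. So $\mu(i,S)=1$ on $S$, and
$$R(S)\ge|S|/|\mathcal V|\ge1/(3k).$$

**The NO case.** Let $T\subseteq\mathcal V$ have density $\beta$. Put $f_v(x)=\mathbf 1_T(v,x)$ and $f_u(x)=\mathbb E_{v\sim u}f_v(x\circ\psi_{vu})$.

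Suppose that, with probability at least $\epsilon_0$ over $u$, some label $a_u$ has $I^{\le d_0}_{a_u}(f_u)\ge\zeta$. For each such $u$, convexity shows that at least a $\zeta/2$ fraction of its neighbors $v$ have $I^{\le d_0}_{\psi_{vu}^{-1}(a_u)}(f_v)\ge\zeta/2$. Each $v$ has at most $2d_0/\zeta$ labels of influence at least $\zeta/2$. Give $v$ a random one of them, if there is any, and give $u$ the label $a_u$. In expectation this satisfies at least an $\epsilon_0\zeta^2/(4d_0)>\delta$ fraction of the edges, a contradiction.

So (7) applies to $f_u$ except with probability $\epsilon_0$. Write $\mathsf P(i,T)=\sum_{j\in T}\mathsf P_{ij}$. By (8) and Jensen's inequality,
$$\frac1{|\mathcal V|}\sum_{i\in T}\mathsf P(i,T)=\mathbb E\,f_u(x)f_u(x')\ge\frac{\beta^2-\alpha^{-2}}{11}-2\epsilon_0\ge\frac{\beta^2}{22}\qquad\text{if }\beta\ge\frac2\alpha. \tag{9}$$

Now let $S$ be any assortment. For $i\in S\cap\mathcal V$ put $z_i=\alpha\mathsf P(i,S\cap\mathcal V)/2$, so that $\mu(i,S)\le e^{-z_i}$. Let $\beta_t$ be the density of $T_t=\{i\in S\cap\mathcal V:z_i\le t\}$. For $T=T_t$, the left side of (9) is at most $2t\beta_t/\alpha$. Hence $\beta_t\le(2+44t)/\alpha$, and
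$$R(S)\le\sum_{i\in S\cap\mathcal V}\nu_ie^{-z_i}=2\int_0^\infty e^{-t}\beta_t\,dt\le\frac{92}\alpha.$$
An algorithm with ratio $277k/\alpha=O(\ln\alpha/\alpha)$ would therefore distinguish the two cases. ∎

### 7.5 Proof of Lemma 5.2

We have $h=Qh+u/\Lambda$. Hence $\lambda^Th=W/\Lambda$ and $Gu=\Lambda Qh$. For $i\in V$ we have $p_i>(Qh)_i\ge0$, so
$$\sum_jG_{ij}u_j/p_i\le\Lambda. \tag{10}$$
Since $\theta_i\ge1$, the row sums of $A$ are at most $\alpha+\Lambda\le2\alpha$.

For $i\in S$ define $\phi_i(S)=(1+\gamma_i)/(e^{\ell_i(S)}+\gamma_i)$. Then
$$\frac1{\mu(i,S)}+G_{ii}=\frac1{\kappa_i\phi_i(S)}. \tag{11}$$

**Part (a).** Let $S$ be $1$-sparse and $i\in S$. Then $\ell_i(S)\le\theta_i$, so $\phi_i(S)\ge1/(e+1)>1/4$. Let $y=u\circ\mathbf 1_S/5$. By (11), the bound $u_i\le\kappa_ip_i$ and sparsity,
$$\frac{y_i}{\mu(i,S)}+(Gy)_i=\frac{u_i}{5\kappa_i\phi_i(S)}+\frac15\sum_{j\in S\setminus\{i\}}G_{ij}u_j\le\frac{4p_i}5+\frac{p_i}5.$$
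Thus $(S,y)$ is a packing of value $w(S)/5$, and Lemma 3.1 applies.

**Part (b).** Let $S^*$ be optimal. Let $v_i$ be the expected number of visits to $i$ under $S^*$, and let $\pi_i=\pi(i,S^*)=\mu(i,S^*)v_i$. The balance equation $v^T=\lambda^T+(v-\pi)^TQ$ gives $v^T+\pi^TG=\nu^T$. So $v_i+\pi_iG_{ii}\le\nu_i$, and (11) yields
$$\pi_i\le\nu_i\kappa_i\phi_i(S^*)\qquad(i\in S^*).$$

Since $h$ is excessive, (1) applied with prices $h$ gives $\pi^Th\le\lambda^Th$. Also $p\le h+(p-Qh)^+$. Therefore
$$\mathrm{OPT}=\pi^Tp\le\frac W\Lambda+\sum_{i\in S^*\cap V}w_i\phi_i(S^*).$$

Let $S=\{i\in S^*\cap V:\ell_i(S^*)\le\Lambda\theta_i\}$. By (10), this set is $2\Lambda$-sparse. Its members have $\phi_i(S^*)\le1$. Every other $i\in S^*\cap V$ has
$$\phi_i(S^*)\le(1+\gamma_i)e^{-\Lambda\theta_i}\le e^{-\Lambda}\le1/\Lambda.$$
This gives $\mathrm{OPT}\le w(S)+2W/\Lambda$. ∎

### 7.6 Proof of Theorem 5.3

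Let $Y$ be the expected value of $w(S)$ for the returned set $S$. In Step 2, given that $i$ belongs to the sample $T$, the sum $\sum_{j\in T}A_{ij}$ has mean at most $1/2$. By Markov's inequality, $i$ then survives pruning with probability at least $1/2$. Hence
$$W\le8\alpha Y. \tag{12}$$

**The Gaussian vector.** Fix $t$ in Step 3. The matrix with entries $(X_{ij}-x_ix_j)/(2\sqrt{x_ix_j})$, for $i,j\in V_t$, is positive semidefinite with diagonal at most $1/2$. So $|\Sigma_{ij}|\le1/2$ for $i\ne j$, and raising the diagonal to $1$ gives a valid covariance matrix.

Let $\bar\Phi$ be the standard normal tail. We have $\bar\Phi(\tau)\le\alpha^{-3/4}$, whereas $\bar\Phi(\sqrt\Lambda)=\alpha^{-1/2-o(1)}$. Thus $\tau\ge\sqrt\Lambda$ when $\alpha_0$ is large. Shifting the variable of integration gives
$$\bar\Phi((1+a)\tau)\le e^{-a\tau^2}\bar\Phi(\tau)\le\alpha^{-a}\bar\Phi(\tau)\qquad(a\ge0). \tag{13}$$

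Fix $i\in V_t$. Call $j\in V_t\setminus\{i\}$ *good* if $X_{ij}\le tx_i/2$, and *bad* otherwise. We bound the mean of $\sum_jA_{ij}\mathbf 1[\xi_j\ge\tau]$ given $\xi_i\ge\tau$.

**Good products.** Here $X_{ij}\le x_ix_j/2$, so $r=-\Sigma_{ij}\ge\sqrt{x_ix_j}/4\ge t/4$. Write $\xi_j=-r\xi_i+\sqrt{1-r^2}\,\xi'$, with $\xi'$ a standard normal independent of $\xi_i$. If $\xi_i,\xi_j\ge\tau$, then $\xi'\ge(1+r)\tau$. By (13),
$$\Pr(\xi_j\ge\tau\mid\xi_i\ge\tau)\le\alpha^{-t/4}\bar\Phi(\tau)=\frac1{8\alpha}.$$
The row sums of $A$ are at most $2\alpha$, so good products contribute at most $1/4$.

**Bad products.** The last two constraints of (6) give $\sum_{j\text{ bad}}A_{ij}\le4\Lambda/t\le4\Lambda^2$. The variance of $\xi_i+\xi_j$ is at most $3$. Since $2/\sqrt3>8/7$, inequality (13) gives
$$\Pr(\xi_j\ge\tau\mid\xi_i\ge\tau)\le\frac{\bar\Phi(2\tau/\sqrt3)}{\bar\Phi(\tau)}\le\alpha^{-1/7}.$$
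Bad products thus contribute at most $4\Lambda^2\alpha^{-1/7}$, which is at most $1/4$ when $\alpha_0$ is large.

**Summing over thresholds.** By Markov's inequality, a sampled product survives pruning with probability at least $1/2$. Hence
$$w(V_t)\le16\,\alpha^{1-t/4}\,Y.$$
This bound extends to every $t\in[1/\Lambda,1]$: if $V_t$ is nonempty, apply it at the threshold $\min_{i\in V_t}x_i\ge t$. Integrating,
$$\sum_iw_ix_i=\int_0^1w(V_t)\,dt\le\frac W\Lambda+\frac{64\alpha Y}\Lambda.$$

The set in Lemma 5.2(b) gives a feasible solution of (6), and (6) was solved to error $W/\Lambda$. With (12) we obtain
$$\mathrm{OPT}\le\sum_iw_ix_i+\frac{3W}\Lambda\le\frac{4W+64\alpha Y}\Lambda\le\frac{96\,\alpha Y}\Lambda.$$
By Lemma 5.2(a), the expected revenue is at least $Y/5\ge\frac{\ln\alpha}{480\,\alpha}\mathrm{OPT}$. ∎
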